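# Q-Learning, Arbitrary Learning Speeds, and the Limits of Design without Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

Counterfactual feedback can make learning algorithms compete. We ask what a designer can guarantee without it. Agents with fixed private values face the same finite mechanism in every period, and run ε-greedy Q-learning on their own noisy rewards. A guarantee must hold for all step sizes that satisfy the Robbins–Monro conditions. We first determine the possible long-run play in every finite game, for all but finitely many discount factors.

Our main result concerns the sale of one item with voluntary participation and no subsidies. For every positive discount factor, if values range widely enough, no auction guarantees more than about half of the optimal welfare when exploration is rare. With $n$ sufficiently patient bidders the bound is about $1/n$, which a lottery attains. We also show that sufficiently patient learners permit only sequential choice rules. With two items, no mechanism guarantees nearly exact efficiency, even with myopic learners and arbitrary transfers.

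**Keywords:** Algorithmic Collusion, Q-Learning, Auction Design, Feedback

**JEL Classification Codes:** C73, D44, D47, D83

## 1 Introduction

Bidding software can fail to learn a dominant strategy. Banchio and Mantegazza (2022) trace this failure to unequal learning speeds: an algorithm evaluates different actions at different times, and hence against different behavior of its rivals. Their remedy, price-VCG, tells each participant what it would have paid for every outcome. An algorithm that uses these prices updates all its estimates together and learns to be truthful.

The remedy works only if the participants feed the prices to their algorithms. A platform rarely controls this choice, and bidders who profit from collusion have a reason to refuse. The platform does control the messages, the allocation and the payments. Can those instruments replace feedback?

In this paper we show that they cannot, if the guarantee must hold for all learning speeds. We admit every ε-greedy Q-learner whose step sizes meet the conditions of the single-agent convergence theorem. Values are fixed, rewards are noisy, and the designer repeats one finite mechanism. The mechanism may be indirect or random, and it may be tailored to the learners' discount factor $\gamma$ and exploration rate $\varepsilon$.

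Our first step is to find what such learners can do in a game. An elimination procedure, which depends on $\gamma$, bounds the play of learners with any finite memory. For all but finitely many $\gamma$ the bound is exact, and memoryless learners attain it.

We then study the sale of one item to $n\ge2$ bidders, without subsidies or compulsory participation. The table gives the best guaranteed fraction of optimal welfare, for rare exploration and a sufficiently wide set of values.

| Learners | Best guarantee |
|---|---|
| Memoryless, using counterfactual feedback | $1$ |
| No feedback, $\gamma=0$ | $1$ |
| No feedback, any fixed $\gamma>0$ | at most $1/2$ |
| No feedback, $\gamma$ close enough to $1$ | $1/n$ |

The last two rows are our main result. With two bidders and any positive discount factor, no auction has a better guarantee than a coin flip.

Two further results go beyond a single item. In any finite environment, sufficiently patient learners allow the designer to implement only rules in which agents choose one after another. For threshold auctions, every positive discount factor has this effect. Finally, with two bidders and two items, every mechanism can be made to misallocate a constant fraction of the time when exploration is rare, whatever the transfers and the discount factor.

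These are worst-case statements. The learners that defeat a mechanism use step sizes that depend on the date and on their own estimates, and they often pause. We make no claim about the play of any particular schedule, such as a constant step size.

After reviewing the literature, we present the model in Section 2 and an example in Section 3. Section 4 contains the main results and Section 5 the applications. The longer proofs are in Appendix A.

### 1.1 Literature Review

Calvano et al. (2020) document collusion by Q-learners with memory. Asker et al. (2022) and Banchio and Skrzypacz (2022) find in simulations that counterfactual updates restore competition. Banchio and Mantegazza (2022) prove that such updates suffice, and their later version (2023) identifies the least informative feedback that permits them. Nisan and Zerah (2026) identify a broad class of learners that eliminate dominated actions. These papers give sufficient conditions for competition, whereas we bound what any mechanism can guarantee.

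Other work studies particular dynamics. Dolgopolov (2024) and Xu and Zhao (2026) fix the step size and let ε-greedy exploration vanish. Askenazi-Golan et al. (2026) prove a folk theorem for learners with recall. Conjeaud et al. (2026) simulate asynchronous pricing.

At $\gamma=0$, our elimination procedure is the removal of *overwhelmed* actions introduced by Friedman and Shenker (1998), which Halpern and Pass (2013) call minimax domination. Friedman and Shenker show that it bounds the play of their "reasonable" learners, and that implementation in the surviving set requires a form of coalitional strategy-proofness. Theorem 1(i) and our practice of comparing surviving sets across type profiles follow their ideas. We add the discounted procedure, its attainment by Q-learners, and the bounds on design.

Comparisons between best and worst cases also define obvious strategy-proofness (Li (2017)). Pycia and Troyan (2023) obtain sequential choice from a stronger notion of simplicity. Bade and Gonczarowski (2017) and Ron (2024) prove impossibility results for obviously strategy-proof auctions of several items. Our mechanisms need not have dominant strategies, and our main bound concerns one item, where the ascending auction is both efficient and obviously strategy-proof.

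## 2 Model

A finite game with players $1,\dots,n$, action sets $A_i$ and payoffs $u_i$ is played in every period. Fix $\varepsilon\in(0,1)$ and $\gamma\in[0,1)$. We maintain the following assumption, under which the noise may be arbitrarily small.

**Assumption A1.** Given the past and the current action profile $a$, player $i$'s reward has a bounded, nondegenerate distribution that depends only on $a$ and has mean $u_i(a)$.

### 2.1 Adaptive Algorithms

**Definition 1.** A *learner* has a finite set of states, and its state $z_t$ is any function of the history before period $t$. It keeps a table $Q_t$ and selects a *greedy action* $g_t\in\arg\max_aQ_t(z_t,a)$. Independently of the other players, it plays $g_t$ with probability $1-\varepsilon$ and a uniformly drawn action otherwise. After playing $a_t$ and receiving $r_t$, it sets

$$Q_{t+1}(z,a)=Q_t(z,a)+\alpha_t(z,a)\Big[(1-\gamma)r_t+\gamma\max_bQ_t(z_{t+1},b)-Q_t(z,a)\Big].$$

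The step size $\alpha_t(z,a)\in[0,1]$ is determined by the past and by $a_t$, and is zero unless $(z,a)=(z_t,a_t)$. Almost surely, for every action and every state visited infinitely often,

$$\sum_t\alpha_t(z,a)=\infty,\qquad\sum_t\alpha_t(z,a)^2<\infty.\tag{1}$$

The factor $1-\gamma$ only expresses values per period. Conditions (1) are the Robbins–Monro conditions under which Q-learning solves single-agent problems (Watkins and Dayan (1992), Tsitsiklis (1994)). The state can record anything, including rivals' past actions. The absence of counterfactual feedback means that only the action played is updated.

### 2.2 Long-Run Play

Let $u_i^\varepsilon(a,s_{-i})$ be player $i$'s expected payoff from $a$ when her opponents have greedy actions $s_{-i}$ and explore at rate $\varepsilon$. A *box* is a product $S=\prod_iS_i$ of nonempty sets of actions. Define

$$h_i(a,S)=\max_{s_{-i}\in S_{-i}}u_i^\varepsilon(a,s_{-i}),\qquad H_i(S)=\max_{a\in A_i}h_i(a,S),\qquad w_i(S)=\max_{a\in A_i}\min_{s_{-i}\in S_{-i}}u_i^\varepsilon(a,s_{-i}).$$

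An action that attains $w_i(S)$ is a *maximin action* against $S$. When the box grows, $h_i$ and $H_i$ weakly rise and $w_i$ weakly falls. Let

$$\Phi_i(S)=\{a\in A_i:(1-\gamma)h_i(a,S)+\gamma H_i(S)\ge w_i(S)\}.$$

The map $\Phi=\prod_i\Phi_i$ is monotone and retains maximin actions. Its iterates from the full box therefore decrease to a fixed box $O^\gamma$.

**Definition 2.** A box $S$ is *sustainable* if every player $i$ satisfies at least one of the following conditions:

- (a) $h_i(a,S)\ge w_i(S)$ for all $a\in S_i$;
- (b) $(1-\gamma)h_i(a,S)+\gamma H_i(S)>w_i(S)$ for all $a\in S_i$.

The box $O^0$ satisfies (a), so it is sustainable for every $\gamma$. The *hull* of several boxes is the smallest box that contains them. If a player satisfies (a) on each of them with the same payoff function, she satisfies (a) on their hull.

**Theorem 1.** *In every finite game:*

*(i) For all learners, almost surely the greedy profile lies in $O^\gamma$ from some period on.*

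*(ii) Let $\mu$ be a distribution on a sustainable box, and let $\delta>0$. There are memoryless learners whose empirical distribution of greedy profiles converges to $\mu$ with probability at least $1-\delta$. Each starts from a constant optimistic table, chooses step sizes from the date and its own table alone, and satisfies (1) against any opponents.*

*(iii) The box $O^\gamma$ is sustainable for $\gamma=0$ and for all but finitely many $\gamma\in(0,1)$.*

Outside those finitely many values, the possible limits of greedy play are thus exactly the distributions on $O^\gamma$.

**Outline of the proof.** For (i), the largest estimate in each state is eventually confined to about $[w_i,H_i]$, and an eliminated action's estimate falls below that interval. For (ii), the players take turns to learn. In her turn, a player raises her estimates against favorable profiles, then lowers them to a common level against unfavorable ones. Once they are nearly tied, tiny updates can make any action in $S_i$ greedy. This lets her present the profiles that the others need in their turns.

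## 3 An Illustrative Example

Alice and Bob bid in a second-price auction. Alice has value $3$ and bids in $\{1,3,5\}$. Bob has value $4$ and bids in $\{2,4,6\}$. Exploration makes truthful bidding strictly dominant.

Suppose that $\gamma=0$. Alice's bid $1$ never wins, while bid $3$ earns at least $\varepsilon/3$, so bid $1$ is eliminated. Bob's bid $2$ now wins only when Alice explores. Its payoff is constant and below his worst truthful payoff, so it goes too. Alice's bid $5$ and Bob's bid $6$ follow. All myopic learners end up truthful.

Discounting blocks the first step. On the full box Alice has $w=\varepsilon/3$ and $H=1-2\varepsilon/3$. Her bid $1$ satisfies (b) whenever

$$\gamma>\frac{\varepsilon}{3-2\varepsilon}.$$

If she updates that bid while Bob bids low, it inherits a high continuation value although it earns nothing. For $\varepsilon=0.1$ all the other bids satisfy $h>w$, so the full box is sustainable for every $\gamma>1/28$. The learners can then settle on $(1,2)$, which cuts the price from $3$ to $1$. They can also settle on $(3,2)$, which misallocates the item.

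A designer might try to repair the auction with lotteries, fines or extra messages. The next section limits all such repairs.

## 4 Main Results

### 4.1 The Value of Feedback

One item is sold in each period to $n\ge2$ bidders. Their values $\theta_i$ are fixed and lie in a finite set $V\subset(0,\infty)$. Utility is quasilinear.

**Definition 3.** An *auction format* has a finite message set for each bidder. It assigns to each message profile winning probabilities that sum to at most one, and nonnegative payments. Each bidder has an *exit* message with which she never wins or pays.

The format *guarantees* $\rho$ on $V$ if, for every $\theta\in V^n$ and all learners, the lower limit of average welfare is almost surely at least $\rho\max_i\theta_i$.

A *lottery* gives each bidder who does not exit a free chance $1/n$ of winning. Exit is eliminated at once, so it guarantees $(1-\varepsilon)/n$.

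In the *Vickrey format*, bids lie in $V\cup\{0\}$ and $0$ is exit. The highest positive bid wins, with ties going to the lowest index. The winner pays the midpoint between her lowest winning bid and the bid just below it.

**Proposition 1.** *If $\gamma=0$, the Vickrey format guarantees $1-n\varepsilon$ on every $V$.*

*Proof.* A misreport is never better than the truth. Against some rival bids it changes the bidder's allocation and is strictly worse. Truth is therefore strictly dominant for $u^\varepsilon$, and $\theta\in O^0$.

Suppose that some bidders have several bids in $O^0$. Among them take one, $i$, whose least surviving bid $b$ is lowest, breaking ties toward the highest index. Bid $b$ loses unless all the other such bidders explore, so its payoff is constant on $O^0_{-i}$. If $b\ne\theta_i$, then $b$ is eliminated. If $b=\theta_i$, all her other bids are eliminated. Both are contradictions, so $O^0=\{\theta\}$. Apply Theorem 1(i). □

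With feedback the same guarantee holds for every $\gamma$, by the argument of Banchio and Mantegazza (2022). If a memoryless algorithm updates all bids with one step size, the continuation value cancels from their differences and the dominant bid prevails. Without feedback we have the following bounds.

**Theorem 2.** *Let $\delta\in(0,1)$.*

*(i) For every $\gamma\in(0,1)$ there is a finite set $V$ such that, for all $n\ge2$ and all $\varepsilon$, no auction format guarantees more than $\frac12+2\varepsilon+\delta$ on $V$.*

*(ii) For every $n\ge2$ there are a finite set $V$ and $\bar\gamma<1$ such that, for all $\gamma>\bar\gamma$ and all $\varepsilon$, no auction format guarantees more than $\frac1n+2\varepsilon+\delta$ on $V$.*

The designer chooses the format knowing $V$, $\gamma$ and $\varepsilon$, and may use any finite number of messages. As $\varepsilon$ and $\delta$ vanish, the lottery shows that (ii) is tight, and that (i) is tight for two bidders. The sets $V$ are long geometric progressions. On a narrow range of values one can do better.

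**Outline of the proof.** For (i), we compare a profile in which bidder 1 has much the highest value with one in which bidder 2 does. Elimination may take arbitrarily many rounds, so we replace it by a coarser procedure of bounded length. This procedure must run identically at many scales of values.

A message that is safe at a low scale remains attractive at a higher one. An induction across scales then shows that the boxes of the two profiles never separate. Discounting makes these boxes sustainable unless some bidder's best and guaranteed payoffs nearly coincide, and we rule out that case separately. For (ii), we fix the bidders' values one at a time and find a message profile that must serve all of them.

### 4.2 Implementation

Consider now a finite outcome set $Y$, finite type sets $\Theta_i$ and utilities $v_i(y,\theta_i)$. Outcomes include any payments. A mechanism maps finitely many message profiles to lotteries on $Y$.

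**Definition 4.** A rule $f:\Theta\to Y$ is *implementable at $\gamma$* if for every $\eta>0$ there are a mechanism and an $\varepsilon<\eta$ with the following property. For every $\theta$ and all learners, the lower limit of the frequency of $f(\theta)$ is almost surely at least $1-\eta$.

**Definition 5.** A rule is a *sequential choice rule* if the agents can be called one at a time, in an order that may depend on earlier reports, so that the following holds. Whatever her type and the later reports, each agent gets an outcome she likes best among those still possible when she is called.

Serial dictatorships and sequential posted prices are examples. Let $R$ be the largest, and $\Delta$ the smallest, positive difference between a type's utilities for two outcomes.

Say that *ties can be broken* if there is a random direct mechanism in which each agent's payoff is independent of the others' reports and truth is strictly best. In auctions, a random price offered to a random bidder has this property.

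**Theorem 3.** *Let $\gamma>R/(R+\Delta)$. Every rule implementable at $\gamma$ is a sequential choice rule. Conversely, if ties can be broken, every sequential choice rule is implementable at every $\gamma\in[0,1)$.*

*Proof.* Let $f$ be implementable. Fix the reports of the agents called so far, and let $Z$ be the set of type profiles that agree with them. We show that some remaining agent can be called next.

Otherwise each remaining agent $i$ has a type $\theta_i$ for which

$$\max_{\theta'\in Z}v_i(f(\theta'),\theta_i)-\min_{\theta'\in Z:\,\theta_i'=\theta_i}v_i(f(\theta'),\theta_i)\ge\Delta.\tag{2}$$

These types define a profile $\theta\in Z$. Take a mechanism from Definition 4 with $\eta$ small, and let $S$ be the hull of the boxes $O^0(\theta')$ for $\theta'\in Z$.

By Theorem 1(ii), each greedy profile in $O^0(\theta')$ yields $f(\theta')$ with probability at least $1-\eta$. On that box, every type's payoff $u_i^\varepsilon$ is thus within $2R\eta$ of its utility from $f(\theta')$. The box also contains the maximin actions at $\theta'$. By (2), each remaining agent has $H_i(S)-w_i(S)\ge\Delta-4R\eta$ at $\theta$. Hence, for small $\eta$,

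$$(1-\gamma)h_i(a,S)+\gamma H_i(S)-w_i(S)\ge\gamma(\Delta-4R\eta)-(1-\gamma)R>0.\tag{3}$$

The agents already called satisfy (a), since their types are constant on $Z$. So $S$ is sustainable at $\theta$, and each of its profiles yields $f(\theta)$ with probability at least $1-\eta$. Then $f$ is constant on $Z$, contradicting (2).

For the converse, mix $f$ with a small probability of the tie-breaking mechanism. Suppose that the agents called before $i$ are truthful. Without exploration, her truthful payoff is constant and strictly exceeds every payoff of every misreport. Her misreports are therefore eliminated when $\varepsilon$ is small. Induction along the order gives $O^\gamma(\theta)=\{\theta\}$, and Theorem 1(i) applies. □

## 5 Application

### 5.1 Threshold Auctions

Suppose that each bidder either wins or loses, and has a value in a finite set $V_i$. Any constraint on the set of winners is allowed. A *threshold auction* has a monotone allocation rule and charges each winner her lowest winning value, while losers pay nothing (see Milgrom and Segal (2020)). For these rules the learners need not be patient.

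**Proposition 2.** *A threshold auction that is implementable at some $\gamma>0$ is a sequential choice rule.*

*Proof.* Follow the proof of Theorem 3. Cap bidder $i$'s threshold at $\max V_i$, using this cap also when she cannot win. If the capped threshold is constant on $Z$, she can be called.

Otherwise let $\theta_i\in V_i$ be its largest value. This type gets at least zero from every outcome in $f(Z)$. Her worst truthful payoff is zero and her best is positive, so (2) holds. Moreover $h_i(a,S)-w_i(S)\ge-4R\eta$ for every $a\in S_i$. The left side of (3) is therefore at least $\gamma\Delta-4R\eta$, which is positive for small $\eta$. The rest is unchanged. □

For example, take the efficient single-item threshold auction with priority tie-breaking and at least three values common to all bidders. No bidder can be called first, so no mechanism implements it at any $\gamma>0$.

### 5.2 Two Items

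Proposition 1 shows that myopic learners need no feedback when one item is sold. This exception disappears with a second item.

Two bidders have additive values for two items. Bidder 1's pair of values is $(0,0)$, $(12,30)$, $(12,32)$ or $(0,2)$. Bidder 2's is $(1,1)$ or $(11,31)$. We allow arbitrary transfers, including subsidies, and require no exit message.

**Theorem 4.** *Let $\gamma\in[0,1)$ and $\varepsilon<1/11$. For every finite mechanism there are a type profile and learners for which, with probability as close to one as desired, the long-run frequency of inefficient allocations exceeds $1/11-\varepsilon$.*

*Proof.* Suppose not. Every type profile $\theta$ has a unique efficient allocation, with bundles $x_i(\theta)\in\{0,1\}^2$. By Theorem 1(ii), that allocation has probability at least $10/11+\varepsilon$ at each greedy profile in a box sustainable at $\theta$. Conditional on $i$ not exploring, it has probability at least $10/11$.

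Write $w_i(\theta)=w_i(O^0(\theta))$, and set

$$E_i(\theta,\theta')=w_i(\theta')+(\theta_i-\theta_i')\cdot x_i(\theta')-w_i(\theta).$$

Each message in $O_i^0(\theta')$ earns type $\theta_i'$ at least $w_i(\theta')$ somewhere in that box. Types are at $\ell_1$-distance at most $44$, so the same message profile earns type $\theta_i$ at least $w_i(\theta)+E_i(\theta,\theta')-4$. Thus type $\theta_i$ satisfies (a) on the hull of $O^0(\theta)$ and $O^0(\theta')$ if $E_i(\theta,\theta')\ge4$. It also does so if $\theta_i=\theta_i'$.

If the efficient allocations at $\theta$ and $\theta'$ differ, the two bidders cannot both have such a type. The hull would then be sustainable at one type profile, while two different allocations each had probability above one half somewhere in it.

Consider the following profiles.

| | $\theta^1$ | $\theta^2$ | $\theta^3$ | $\theta^4$ |
|---|---|---|---|---|
| Bidder 1 | $(0,0)$ | $(12,30)$ | $(12,32)$ | $(0,2)$ |
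| Bidder 2 | $(1,1)$ | $(11,31)$ | $(11,31)$ | $(1,1)$ |
| $x_1$ | $(0,0)$ | $(1,0)$ | $(1,1)$ | $(0,1)$ |

For each cyclically adjacent pair, either bidder 2's type is the same or $E_2(\theta,\theta')+E_2(\theta',\theta)=10$. She therefore has a type that satisfies (a). It follows that $E_1<4$ for each pair. But the terms $w_1$ cancel around the cycle, as in Rochet (1987):

$$E_1(\theta^1,\theta^2)+E_1(\theta^2,\theta^3)+E_1(\theta^3,\theta^4)+E_1(\theta^4,\theta^1)=-12-2+30+0=16.$$

This is a contradiction. □

## 6 Conclusion

A designer who must allow for all Robbins–Monro step sizes cannot replace counterfactual feedback by a better fixed mechanism. With discounting and widely ranging values, even one item cannot be sold efficiently without subsidies or compulsion. Without discounting, two items are enough to rule out efficiency.

Better guarantees must therefore come from outside this model: from updates that use feedback, from restrictions on learning speeds, or from mechanisms that change over time. We have not determined whether the bounds persist when relative learning speeds are bounded. It also remains open whether the bound $1/n$ holds for every positive discount factor when $n\ge3$.

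## Appendix A

### Proof of Theorem 1

Let $\bar r$ bound all rewards and initial entries in absolute value. All entries then remain in $[-\bar r,\bar r]$. We omit the player and the box from the notation when they are clear.

**Part (i).** Suppose that almost surely the greedy profile is eventually in $S$. It suffices to prove the same for $\Phi(S)$.

Fix a player and a pair $(z,a)$, and write its update as $Q_{t+1}=(1-\alpha_t)Q_t+\alpha_t(y_t+\xi_t)$, where

$$y_t=(1-\gamma)u^\varepsilon(a,g_t^{-i})+\gamma\max_bQ_t(z_{t+1},b),\qquad\xi_t=(1-\gamma)\big(r_t-u^\varepsilon(a_t,g_t^{-i})\big).$$

The terms $\alpha_t\xi_t$ are martingale differences, because exploration is independent across players. Their sum converges almost surely by (1). Its tail $T_t=\sum_{k\ge t}\alpha_k\xi_k$ tends to zero, and

$$Q_{t+1}+T_{t+1}=(1-\alpha_t)(Q_t+T_t)+\alpha_t(y_t+T_t).$$

If $z$ is visited infinitely often, then $\sum_t\alpha_t=\infty$. All limit points of $Q_t(z,a)$ therefore lie between $\liminf y_t$ and $\limsup y_t$.

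Let $\overline M$ and $\underline M$ be the largest and smallest limit points of $\max_bQ_t(z,b)$, over the states visited infinitely often. For each such state,

$$(1-\gamma)\min_{s\in S_{-i}}u^\varepsilon(a,s)+\gamma\underline M\le\liminf Q_t(z,a)\le\limsup Q_t(z,a)\le(1-\gamma)h(a)+\gamma\overline M.$$

These inequalities give $\underline M\ge w$ and $\overline M\le H$. If $a\notin\Phi_i(S)$, then $\limsup Q_t(z,a)<w\le\underline M$, so $a$ is eventually never greedy.

**Part (iii).** The case $\gamma=0$ is immediate. A player who satisfies neither (a) nor (b) on $O^\gamma$ has $H>w$, and has an action with $(1-\gamma)h+\gamma H=w$. Then $h<H$, so this equation determines $\gamma$. There are finitely many boxes, players and actions.

**Part (ii).** Let $S$ be the sustainable box. Give each player a level $q$ such that

$$w\le q\le(1-\gamma)h(a)+\gamma H\qquad\text{for all }a\in S_i.$$

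If she satisfies (b), take $q>w$. Otherwise take $q=w$, and note that then $\gamma=0$ or $H=w$.

For each $a\in A_i$, choose $s^+(a),s^-(a)\in S_{-i}$ with $u^\varepsilon(a,s^+(a))=h(a)$ and $u^\varepsilon(a,s^-(a))\le w$. If $H=w$, use the same $s^-(a)$ for every $a$.

Call a table *$D$-ready* if all its entries are at most $q+D$ and those in $S_i$ are at least $q-D$. We use two routines. Every step size not specified below is zero.

*Switching to $a\in S_i$.* Each action $b$ has mean reward at most $w$ against some pure profile. By Assumption A1 and exploration, there are $\kappa,p_0>0$ such that, in any period and for any $b$, the player plays $b$ and receives at most $w-\kappa$ with conditional probability at least $p_0$.

Let $c=6/((1-\gamma)\kappa)$. Suppose that the table is $D$-ready, with $D\le1/c$. Use step $cD$ for each $b\ne a$ with $Q(b)\ge Q(a)$. If such an action receives at most $w-\kappa$, the bracket in its update is at most

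$$-(1-\gamma)\kappa+2D\le-(1-\gamma)\kappa/2.$$

Its entry then falls by at least $3D$, and ends strictly below $Q(a)$. Whatever the reward, the new table is $\Lambda D$-ready, where $\Lambda=1+2\bar rc$.

Repeat this for $N$ periods, multiplying $D$ by $\Lambda$ each time. Provided that $\Lambda^ND\le1/c$, action $a$ ends as the unique greedy action with probability at least $1-|A_i|(1-p_0)^N$.

*Training $a$ against $s$.* The opponents hold the greedy profile $s$. For $L$ periods the player updates only $a$, with step $\alpha=L^{-2/3}$. Let $u=u^\varepsilon(a,s)$, and let $M$ be her largest other entry, or $-\bar r$ if there is none. The map $y\mapsto(1-\gamma)u+\gamma\max\{y,M\}$ is a $\gamma$-contraction with fixed point

$$y^*=\max\{u,(1-\gamma)u+\gamma M\}.$$

Since $a$ is played with probability at least $\varepsilon/|A_i|$,

$$\mathbb E_t(Q_{t+1}(a)-y^*)^2\le\Big(1-\frac{2\alpha(1-\gamma)\varepsilon}{|A_i|}\Big)(Q_t(a)-y^*)^2+4\bar r^2\alpha^2.$$

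The final mean squared error is $O(L^{-2/3})$. By Chebyshev's inequality, the entry ends within $\eta=L^{-1/6}$ of $y^*$, except with probability $O(L^{-1/3})$.

In *training with a floor*, updating stops as soon as $Q(a)\le q$. With the same exception, the entry ends at most $\max\{q,y^*+\eta\}$. It is never moved below $q-2\bar r\alpha$.

*The schedule.* Time is divided into cycles $k=k_0,k_0+1,\dots$. In cycle $k$, a switch lasts $N_k=\lceil3p_0^{-1}\log k\rceil$ periods. A training lasts $L=k^{6m}$ periods, so that $\eta=k^{-m}$. We choose the integer $m$ below, and then $k_0$ large.

The players take one turn each. Before each training the opponents switch to the required profile, unless the preceding training in the same turn used it too. A turn has three stages.

1. Train an action $b$ with $h(b)=H$ against $s^+(b)$.
2. Train every other action $a$ against $s^+(a)$.
3. Perform several *sweeps*. A sweep trains every action $a$ against $s^-(a)$, with a floor.

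Suppose that no routine fails. After stage 1, $Q(b)\ge H-\eta$. After stage 2, every entry in $S_i$ is at least $q-2\eta$.

For stage 3, suppose that all entries are at most $q+e$, where $e\ge\eta/(1-\gamma)$. During a sweep they stay at most $q+e$. After it they are at most

$$q+\big(\gamma e+\eta-(1-\gamma)(q-w)\big)^+.$$

If $q>w$ or $\gamma=0$, a number of sweeps independent of $k$ reduces the excess to at most $\eta/(1-\gamma)$. In the remaining case $H=w$. We then use $k$ sweeps, with no switches between them, which reduce the excess to at most $\eta/(1-\gamma)+2\bar r\gamma^k$. In every case the turn leaves the table $Ck^{-m}$-ready, for a constant $C$.

After all the turns, for each $s\in S$, the players switch to $s$ and hold it for $\lfloor k^{6m+2}\mu(s)\rfloor$ periods.

*Verification.* The number of switches in a cycle is bounded independently of $k$ and $m$. Between a player's turns, her scheduled bound $D$ therefore grows by a factor $O(k^{m_0})$, where the integer $m_0\ge0$ does not depend on $m$. Take $m=m_0+2$. Then $D=O(k^{-2})$ in every switch, so $D\le1/c$ once $k_0$ is large.

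Initialize every entry at $\bar r$. Before her first turn, a player switches with $\bar r$ in place of $q$, starting from $D=k_0^{-m}$. This is valid because the switching routine used only $q\ge w$.

A cycle has $O(k)$ trainings and $O(1)$ switches. The probability that the first failure occurs in cycle $k$ is thus $O(k^{-3})$. For large $k_0$, no failure ever occurs with probability at least $1-\delta$. The switches and trainings in cycle $k$ take $O(k^{6m+1})$ periods, and the length of the cycle is a vanishing fraction of elapsed time. Hence the empirical distribution converges to $\mu$.

On every history, the squared steps in cycle $k$ sum to $O(k^{-3})$. Stages 1 and 2 offer each action a total step of $L^{1/3}$ per cycle, and the action is played with probability at least $\varepsilon/|A_i|$ in each period. The conditional Borel–Cantelli lemma gives (1) against any opponents. □

### Proof of Theorem 2

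Let $K=\lceil3/\delta\rceil$. Given a format, write $u_i^\varepsilon(m)=\theta_ix_i(m)-P_i(m)$. Here $x_i(m)$ and $P_i(m)\ge0$ are bidder $i$'s winning probability and expected payment when only her opponents explore. Her own exploration changes her winning probability by at most $\varepsilon$. Hence

$$\sum_{i\in I}x_i(m)\le1+|I|\varepsilon\qquad\text{for every set }I\text{ of bidders}.\tag{4}$$

Call a bidder the *leader* if her value is at least $K$ times every other value. Suppose that the format guarantees $\rho$. Apply Theorem 1(ii) to a point mass, together with the law of large numbers for martingales. At every message profile in a sustainable box, a leader $\ell$ and any other bidder $j$ satisfy

$$x_\ell\ge\rho-1/K-\varepsilon,\qquad x_j\le1-\rho+1/K+\varepsilon.\tag{5}$$

**Part (i).** Suppose that $\rho>\frac12+2\varepsilon+\delta$, and put $p=\frac12+\varepsilon+\frac\delta2$. By (5), on sustainable boxes the leader has $x_\ell\ge p$ and the others have $x_j\le1-p$. Note that $p-(1-p)\ge\delta$.

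Choose $\eta>0$, with $1/\eta$ an integer, so small that $\zeta=4\eta/\gamma$ and $e=\zeta+2\eta$ satisfy

$$e\le\min\{\gamma\delta/4,\ \delta/(K^2+1)\}.$$

In this part we divide each bidder's payoffs, and hence $h$, $H$ and $w$, by her value $v$. The payoff $x_i-P_i/v$ is at most $x_i$ and is nondecreasing in $v$. If it is nonnegative at $v$, it is at least $x_i-v/v'$ at any value $v'$. Exit gives $0\le w_i\le H_i\le1$.

*Step 1: a coarse elimination procedure.* Bidders $3,\dots,n$ always have value $1$. For $q\in\mathbb R^2$, call a box $S$ *$q$-stable* if

- $h_i(a,S)\ge q_i$ for $i=1,2$ and all $a\in S_i$, and
- bidders $3,\dots,n$ satisfy (a).

Hulls preserve stability. Let $B(\theta,q)$ be the largest $q$-stable box, when one exists. It grows with $\theta_1$ and $\theta_2$, and shrinks as $q$ rises. By maximality, it contains every message of bidder $i\in\{1,2\}$ that earns at least $q_i$ against some profile in it.

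Set $q^0=(-1,-1)$. Obtain $q_i^{k+1}$ by evaluating

$$w_i-\frac\gamma2(H_i-w_i)$$

at $B(\theta,q^k)$ and rounding down to a multiple of $\eta$.

By induction $O^0(\theta)\subseteq B(\theta,q^k)$, because this inclusion gives $q_i^{k+1}\le w_i(O^0(\theta))$. In particular, all these boxes exist. The displayed expression lies in $[-1,1]$ and rises as the box shrinks. So $q^k$ is nondecreasing, and it is constant from $k^*=4/\eta$ on. Call $B(\theta,q^{k^*})$ the *final box*.

*Step 2: identical scales.* Choose an integer $d$ with $K^{d-2}\ge1/\eta$. For positive multiples $j$ of $d$, consider the profiles

$$\theta^{1,j}=(K^{j+1},K^j,1,\dots,1),\qquad\theta^{2,j}=(K^{j-1},K^j,1,\dots,1).$$

In $\theta^{\ell,j}$ bidder $\ell$ is the leader, and we call bidder $3-\ell$ the *follower*. Any value of bidder 1 or 2 at a higher scale $j$ is at least $1/\eta$ times any value at a lower scale.

The *signature* of a scale records, for both profiles, the sequence $(q^k)_{k\le k^*}$. It also records $w_1,w_2,H_1,H_2$ at both final boxes, rounded down to multiples of $\eta$. The number of possible signatures depends only on $\eta$.

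Take $V=\{1,K,\dots,K^J\}$, with $J$ so large that $2k^*+2$ scales must share a signature. This choice depends only on $\gamma$ and $\delta$. Relabel those scales $0,\dots,2k^*+1$ in increasing order. Let $B^\ell_{j,k}$ be the box in round $k$ at scale $j$ with leader $\ell$. Its thresholds $q^{\ell,k}$ do not depend on $j$, so it grows with $j$ and shrinks with $k$.

*Step 3: the boxes do not separate.*

**Lemma 1.** *The boxes $B^\ell_{j,k}$ and $B^{\ell'}_{j',k'}$ intersect whenever $j,j'\ge k+k'$.*

*Proof.* We use induction on $k+k'$. First we find a common message for each bidder $i\in\{1,2\}$. By symmetry, assume that $q_i^{\ell,k}\ge q_i^{\ell',k'}$. If $k=0$, both thresholds equal $-1$ and exit is common.

Otherwise put $j''=k+k'-1$ and $T=B^\ell_{j'',k-1}$. The box $T$ meets $B^{\ell'}_{j',k'}$ by induction. It meets $B^\ell_{j,k}$ because both contain $B^\ell_{j'',k}$. Bidder $i$'s maximin message against $T$ earns at least $q_i^{\ell,k}$ throughout $T$. It still does so at her higher values at scales $j$ and $j'$. It therefore belongs to both boxes.

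Now fix common messages $m_1,m_2$ as the greedy messages of the first two bidders. Let $F$ be the box $O^0$ of the resulting game among bidders $3,\dots,n$. Adding $F_i$ to the $i$-th side of either box, for all $i\ge3$, preserves stability. By maximality, both boxes contain $\{m_1\}\times\{m_2\}\times F$. □

Write $B^\ell$ and $\bar B^\ell$ for the final boxes at the *low* scale $2k^*$ and the *high* scale $2k^*+1$. These four boxes intersect pairwise, and $B^\ell\subseteq\bar B^\ell$. Let $w_i^\ell$ and $H_i^\ell$ be the quantities at $B^\ell$. Those at $\bar B^\ell$ differ from them by less than $\eta$. Let $q^\ell$ be the final thresholds.

*Step 4: estimates.* The follower's maximin message against $O^0$ lies in $O^0$, where she wins with probability at most $1-p$. Hence

$$q^\ell_{3-\ell}\le w^\ell_{3-\ell}\le1-p.\tag{6}$$

Next let $i\in\{1,2\}$ and $m_{-i}\in\bar B^\ell_{-i}$. Suppose that $(b,m_{-i})$ has nonnegative payoff at one of $i$'s low-scale values. At her high-scale value it earns at least $x_i-\eta$. Hence

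$$x_i(b,m_{-i})\le H_i^\ell+2\eta.\tag{7}$$

Apply (7) to a maximin message against $B^{\ell'}$, at a point of $B^{\ell'}\cap\bar B^\ell$. Apply it also to the leader's maximin message against the low-scale box $O^0\subseteq\bar B^\ell$. This gives

$$w_i^{\ell'}\le H_i^\ell+2\eta,\qquad H^\ell_\ell\ge p-2\eta.\tag{8}$$

Call bidder $i\in\{1,2\}$ *flat* in $B^\ell$ if $H_i^\ell-w_i^\ell<\zeta$. In a final box each of her messages has $h>w-\frac\gamma2(H-w)-\eta$, and so

$$(1-\gamma)h+\gamma H-w>\frac\gamma2(H-w)-\eta.$$

Since $\zeta-2\eta\ge2\eta/\gamma$, both $B^\ell$ and $\bar B^\ell$ are sustainable if neither bidder is flat in $B^\ell$.

*Step 5: no follower is flat.* The argument is symmetric, so suppose that bidder 2 is flat in $B^1$. By (6) and (8),

$$H_2^1<1-p+\zeta,\qquad w_2^2<w_2^1+e,\qquad H_2^2-w_2^2\ge\delta-2e\ge\delta/2.\tag{9}$$

In particular, she is not flat in $B^2$. We find a box $T$ that is sustainable at the low-scale profile with leader 2, contains her maximin message against $T$, and meets $\bar B^1$.

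If bidder 1 is not flat in $B^2$, take $T=B^2$.

Otherwise let $T$ be the box $O^0$ at that profile. The counterpart of (9) for bidder 1 gives $w_1^1<w_1^2+e$ and $H_1^1-w_1^1\ge\delta/2$. Therefore

$$q_1^1\le w_1^1-\gamma\delta/4\le w_1^2\le w_1(T).$$

So each message of bidder 1 in $T$ earns at least $q_1^1$ somewhere in $T$, also at her high-scale value. Each message of bidder 2 in $T$ has nonnegative payoff somewhere in $T$, where $x_2\ge p$. At her high-scale value it earns at least $p-\eta\ge1-p\ge q_2^1$ there. Thus $T$ is $q^1$-stable at the high scale, and $T\subseteq\bar B^1$.

In either case, apply (7) to bidder 2's maximin message at a point of $T\cap\bar B^1$. We get $H_2^1\ge p-2\eta$, contradicting (9).

*Step 6: the leaders.* Let $\sigma_\ell$ be the leader's maximin message against $B^\ell$. If she is flat, (8) shows that $\sigma_\ell$ earns at least $p-e>1-p$ throughout $B^\ell$. There are three cases.

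If neither leader is flat, $B^1$ and $B^2$ are both sustainable. At a common point $p\le x_1\le1-p$, which is impossible.

If only leader $\ell$ is flat, then $\bar B^{3-\ell}$ is sustainable. Take $m\in B^\ell\cap\bar B^{3-\ell}$. By (6), $\sigma_\ell$ belongs to $\bar B^{3-\ell}_\ell$. At $(\sigma_\ell,m_{-\ell})$ the follower of that box wins with probability above $1-p$, which is impossible.

If both leaders are flat, take $m\in B^1\cap B^2$. Bidder 2 has the same value in the two profiles, so (6) gives $\sigma_2\in B^1_2$. By (7) and flatness, $x_1(\sigma_1,m_{-1})<w_1^1+e$. Bidder 1's payment there is thus less than $e$ times her value as leader. Her value as follower is $K^2$ times smaller, so as follower she earns at least

$$p-e-K^2e\ge p-\delta\ge1-p.$$

Hence $\sigma_1\in B^2_1$. The profile $(\sigma_1,\sigma_2,m_3,\dots,m_n)$ lies in both boxes. At that profile $x_1+x_2\ge2(p-e)>1+2\varepsilon$, contradicting (4). This proves (i).

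**Part (ii).** We return to unnormalized payoffs. Let

$$V=\{1,K,\dots,K^{3n}\},\qquad\bar v=K^{3n},\qquad\bar\gamma=\frac{2\bar v}{2\bar v+1},\qquad p=\rho-1/K-\varepsilon.$$

We assign values to bidders one at a time. Suppose that $k<n$ bidders have been assigned values, all at most $K^{3k}$. Let $S$ be the hull of the boxes $O^0(\theta)$, over all $\theta\in V^n$ that agree with the assignment. The assigned bidders satisfy (a) on $S$.

Each message in $S_i$ has nonnegative payoff somewhere in $S$ for some value in $V$. At every value in $V$ we therefore have $h_i(a,S)\ge-\bar v$, while $w_i(S)\le\bar v$. If $H_i(S)-w_i(S)\ge1$, bidder $i$ satisfies (b), because $\gamma-2(1-\gamma)\bar v>0$.

Suppose first that every unassigned bidder has $H_i(S)-w_i(S)\ge1$ at both values $K^{3k+2}$ and $K^{3k+3}$. We can then make any one of them the leader while keeping $S$ sustainable. By (5), each of them has $x_i\ge p$ throughout $S$. In this case we stop.

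Otherwise some unassigned bidder $i$ has $H_i(S)-w_i(S)<1$ at one of these two values, $v$. Assign $v$ to her. The box $S$ contains $O^0$ for the profile in which she has value $K^{3k+1}$ and the other unassigned bidders have value $1$. She is the leader there, so her maximin message wins with probability at least $p$ and pays at most $K^{3k+1}\le v/K$. At value $v$ it follows that

$$w_i(S)\ge H_i(S)-1\ge(p-1/K)v-1\ge(p-2/K)v.$$

Continue until we stop or all bidders are assigned. Take any $\theta$ that agrees with the assignment, and let $m$ be a profile of maximin messages against $O^0(\theta)$. This box contains $m$ and lies in every hull used above. Payments are nonnegative, so every assigned bidder has $x_i(m)\ge p-2/K$. Every unassigned bidder has $x_i(m)\ge p$. By (4), $n(p-2/K)\le1+n\varepsilon$, and so

$$\rho\le\frac1n+2\varepsilon+\frac3K\le\frac1n+2\varepsilon+\delta.\qquad\square$$
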